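# Sharp Branch-and-Bound Lower Bounds for Regularized Mixed Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of certifying optimality in the *Mixed Integer Programming (MIP)* formulation of *Mixed Linear Regression (MLR)* that Wang and Paschalidis proved consistent for noiseless data. Without noise, the root relaxation is tight. At any noise level $\sigma>0$, we show that every tree that branches on the cluster labels of $n$ random samples almost surely has exponentially many leaves. We then determine the exponent as $\sigma\to0$, with its constant. It is an explicit multiple of $n\sigma\log(1/\sigma)$ for the absolute loss, and of $n\sigma$ for the squared loss when the regression hyperplanes cross. The lower bounds allow arbitrary disjunctions on the labels and the convex hull formulation of each sample. They are attained by the big-$M$ formulation with a fixed branching order. In particular, the quadratic MIP has exponentially smaller optimal trees than the linear MIP. For the squared loss, the size stays exponential even after adding all valid inequalities that involve a bounded number of samples.

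## I. Introduction

In *Mixed Linear Regression (MLR)*, each response comes from one of $K$ linear models, and the label of that model is hidden. A standard exact approach gives each sample binary assignment variables and solves the resulting MIP [2], [3], [4].

Wang and Paschalidis [1] added norm constraints to this MIP. They proved that its global optimum recovers noiseless models as the sample size grows. They also report experiments with small noise, and remark that the linear version can be solved faster than the quadratic one. Since their theory concerns global optima and large samples, its reach depends on the cost of certifying such optima.

Worst-case complexity does not determine this cost. [5] shows that MLR is NP-hard when the dimension grows. For a fixed dimension and number of clusters, however, [6] solves the unconstrained problem in polynomial time for data in general position. [7] develops a method that branches on the coefficients, and [8] studies sample orderings and stronger bounds empirically.

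Lower bounds on tree size are known for other problems. [9] treats random knapsacks under variable branching. [10] and [11] allow general disjunctions, on specially built polytopes and, in [11], on a random perturbation of one of them. [12] gives exponential lot-sizing instances, although that problem is polynomially solvable. We know of no earlier tree-size lower bound for MLR.

In this paper, we prove such bounds for typical data from the MLR model, and match them to first order in the exponent when the noise is small. Thus smaller big-$M$ constants, perspective reformulations, adaptive branching and general disjunctions cannot improve the leading term, even in combination.

Our lower bounds use Csiszár's entropy inequality for convex sets [13]. Our upper bounds count unpruned nodes. For the squared loss, we order the most ambiguous samples by a branching ratio of the kind studied by Le Bodic and Nemhauser [14].

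Sec. II sets up the problem and the tools. Sec. III contains the main results, Sec. IV evaluates the constants for the examples of [1], and Sec. V concludes.

**Notation:** Vectors are bold, prime denotes transpose, and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean, and for a tuple $\boldsymbol\beta=(\boldsymbol\beta_1,\dots,\boldsymbol\beta_K)$ we set $\|\boldsymbol\beta\|=\max_k\|\boldsymbol\beta_k\|$. The probability simplex $\Delta\subset\mathbb R^K$ has vertices $\mathbf e_k$. We write $\mathrm{KL}$ for relative entropy, $a^+=\max\{a,0\}$, and $\mathsf E[X;\mathcal E]=\mathsf E[X1_{\mathcal E}]$. Logarithms are natural. The index $i$ is dropped for a generic sample.

## II. Problem Formulation

Fix $d$ and $K\ge2$. The data $(\mathbf x_i,y_i)\in\mathbb R^{d+1}$ satisfy
$$y_i=\mathbf x_i'\boldsymbol\beta^*_{\zeta_i}+\sigma\epsilon_i,\qquad \zeta_i\in[K].$$
For $p,q\in\{1,2\}$, let $\mathcal B=\{\mathbf b:\|\mathbf b\|_q\le d_q\}$. With a common radius and without the factor $1/n$, the MIP of [1] is
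$$
\begin{aligned}
Z_n=\min\ &\textstyle\sum_i t_i^p\\
\text{s.t. }&t_i\ge|y_i-\mathbf x_i'\boldsymbol\beta_k|-M(1-c_{ki}),\quad t_i\ge0,\\
&\textstyle\sum_kc_{ki}=1,\quad c_{ki}\in\{0,1\},\quad\boldsymbol\beta_k\in\mathcal B.
\end{aligned}\tag{1}
$$
Put $r_{ki}=y_i-\mathbf x_i'\boldsymbol\beta_k$, $\ell_{ki}(\boldsymbol\beta)=|r_{ki}|^p$ and $\ell_i=\min_k\ell_{ki}$. For a generic sample we write $r_k$, $\ell_k$ and $\ell$. Let $z=\min_{\boldsymbol\beta\in\mathcal B^K}\mathsf E\,\ell(\boldsymbol\beta)$, attained at $\bar{\boldsymbol\beta}$.

The *separation* of a sample is
$$D=\min_{k\ne\zeta}|\mathbf x'(\boldsymbol\beta_k^*-\boldsymbol\beta^*_\zeta)|,$$
and $h$ denotes a minimizing index. Put $F(t)=\mathsf P(D\le t)$, $\mu_j=\mathsf E|\epsilon|^j$ and $L=\log(1/\sigma)$.

Assumptions (A1)–(A3) are in force throughout. (A4) is used only in Theorem 3.

- **(A1)** The triples $(\mathbf x_i,\zeta_i,\epsilon_i)$ are i.i.d. with independent components, and their law does not depend on $\sigma$. Every label has positive probability. The $\boldsymbol\beta_k^*$ are distinct interior points of $\mathcal B$.
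- **(A2)** The noise $\epsilon$ is symmetric and atomless, with $\mu_3<\infty$.
- **(A3)** We have $1\le\|\mathbf x\|\le R$, $\mathsf P(\mathbf x'\mathbf u=0)=0$ for all $\mathbf u\neq\mathbf 0$, and $F(t)\le C_0t$ for all $t>0$.
- **(A4)** As $t\to0$, $F(t)/t\to\kappa>0$. The probability that two different $k\ne\zeta$ satisfy $|\mathbf x'(\boldsymbol\beta_k^*-\boldsymbol\beta^*_\zeta)|\le t$ is $o(t)$.

For example, (A3) holds if $\mathbf x$ consists of an intercept and bounded features with a bounded density. (A4) says that the hyperplanes cross, two at a time. We take $M\ge2Rd_q$, so that $Z_n=\min_{\boldsymbol\beta}\sum_i\ell_i(\boldsymbol\beta)$.

### A. Relaxations and certificates

A *separable relaxation* is a family of convex functions $\phi_i:\mathcal B^K\times\Delta\to[0,\infty)$ with $\phi_i(\boldsymbol\beta,\mathbf e_k)=\ell_{ki}(\boldsymbol\beta)$. The continuous relaxation of (1) is the case
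$$\phi_i(\boldsymbol\beta,\mathbf c)=\max_k\big((|r_{ki}|-M(1-c_k))^+\big)^p.\tag{2}$$
The strongest case is the convex hull, or perspective, formulation of each sample [15]. The relaxed value of fractional labels $\mathbf c\in\Delta^n$ is
$$f(\mathbf c)=\inf_{\boldsymbol\beta\in\mathcal B^K}\sum_i\phi_i(\boldsymbol\beta,\mathbf c_i).$$

Fix a relative optimality gap $\gamma\in[0,1)$. A *certificate* is a family of convex subsets of $\Delta^n$ that cover its $K^n$ vertices, with $f\ge(1-\gamma)Z_n$ on each set. The leaves of a completed branch-and-bound tree form a certificate, whatever linear disjunctions on the labels it uses. Let $N_n$ be the smallest size of a certificate.

A *fixed-order tree* assigns the samples one at a time, in the same order along every branch. Let $T_n\ge N_n$ be the fewest leaves of such a tree that yields a certificate. We study
$$\underline\chi=\liminf_n\tfrac1n\log N_n\ \le\ \overline\chi=\limsup_n\tfrac1n\log T_n.$$
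Bounds on these exponents hold a.s. for each fixed $\sigma$. Their $o(\cdot)$ and $O(\cdot)$ terms are deterministic and refer to $\sigma\to0$. For $\sigma=0$ we have $Z_n=0$, so $N_n=1$.

### B. Lemmata for the lower bounds

**Lemma 1** (cf. [13]). *Let $\boldsymbol\rho_1,\dots,\boldsymbol\rho_n\in\Delta$. If $N$ convex sets cover the vertices of $\Delta^n$, one of them contains a point $\mathbf c$ with $\sum_i\mathrm{KL}(\mathbf c_i\|\boldsymbol\rho_i)\le\log N$. Hence, for all $\boldsymbol\beta\in\mathcal B^K$ and $\lambda\ge0$,*
$$\log N_n\ge\lambda(1-\gamma)Z_n+\sum_i\inf_{\mathbf c\in\Delta}\{\mathrm{KL}(\mathbf c\|\boldsymbol\rho_i)-\lambda\phi_i(\boldsymbol\beta,\mathbf c)\}.\tag{3}$$

*Proof.* Let $\mathsf Q$ be the product of the $\boldsymbol\rho_i$. Some set $C$ has $\mathsf Q(C)\ge1/N$. By convexity, the mean $\mathbf c$ of $\mathsf Q(\cdot\mid C)$ lies in $C$. Subadditivity of entropy gives
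$$\sum_i\mathrm{KL}(\mathbf c_i\|\boldsymbol\rho_i)\le\mathrm{KL}(\mathsf Q(\cdot\mid C)\|\mathsf Q)=-\log\mathsf Q(C)\le\log N.$$
For a certificate, we also have $\sum_i\phi_i(\boldsymbol\beta,\mathbf c_i)\ge(1-\gamma)Z_n$, which gives (3). ∎

Choose $\omega>0$ such that $\mathcal B$ contains the Euclidean ball of radius $2\omega$ about each $\boldsymbol\beta_k^*$. Put $\theta_0=\omega/(\omega+2d_q)$. The next lemma shows that a slightly fractional label erases a small loss.

**Lemma 2.** *Let $\|\boldsymbol\beta-\boldsymbol\beta^*\|\le\omega$ and $k\ne l$. For one sample, let $\phi(\theta)=\phi(\boldsymbol\beta,(1-\theta)\mathbf e_k+\theta\mathbf e_l)$. Then:*

*(i) $\phi(\theta)\le(1-\theta)\ell_k+\theta\ell_l$.*

*(ii) $\phi(\theta)=0$ if $0<\theta<1$, $|r_k|\le\omega\theta$, and either $\theta\le\theta_0$ or $|r_l|\le\omega(1-\theta)$.*

*Proof.* Part (i) is convexity. For (ii), let $\mathbf u=r_k\mathbf x/\|\mathbf x\|^2$. In the first case let $\mathbf w=\boldsymbol\beta_k+\mathbf u-\boldsymbol\beta_l$, so that $\|\mathbf w\|\le2d_q$. In the second case let $\mathbf w=r_l\mathbf x/\|\mathbf x\|^2$. Form two tuples by replacing $(\boldsymbol\beta_k,\boldsymbol\beta_l)$ with
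$$\Big(\boldsymbol\beta_k+\mathbf u,\ \boldsymbol\beta_l-\tfrac{\theta}{1-\theta}\mathbf w\Big)\quad\text{and}\quad\Big(\boldsymbol\beta_k-\tfrac{1-\theta}{\theta}\mathbf u,\ \boldsymbol\beta_l+\mathbf w\Big).$$
Both are feasible, and their average with weights $1-\theta$ and $\theta$ is $\boldsymbol\beta$. The first has $\ell_k=0$ and the second has $\ell_l=0$. Convexity gives the claim. ∎

### C. Lemmata for the upper bounds

Call a labeling $\mathbf a\in[K]^S$ of $S\subset[n]$ *live* if
$$\min_{\boldsymbol\beta}\sum_{i\in S}\ell_{a_ii}(\boldsymbol\beta)<(1-\gamma)Z_n,$$
and let $\Lambda(S)$ count the live labelings. Since $\phi_i\ge0$, a fixed-order tree needs to expand only live nodes. It then has at most $1+Kn\max_S\Lambda(S)$ leaves, where $S$ ranges over the initial segments of the order.

Attach to each sample an independent $U$, uniform on $[0,1]$. A finite increasing chain of events in $(\mathbf x,\zeta,\epsilon,U)$, from the empty event to the sure one, orders the samples: those in earlier events come first.

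A *stage* is a consecutive pair $(\mathcal E^-,\mathcal E^+)$ in the chain. Its *rate* is $\limsup_n n^{-1}\log\max_S\Lambda(S)$, over sets $S$ that contain all samples in $\mathcal E^-$ and only samples in $\mathcal E^+$. Thus $\overline\chi$ is at most the positive part of the largest rate. Restrictions of live labelings are live, so
$$\text{rate}\le\text{previous rate}+\mathsf P(\mathcal E^+\setminus\mathcal E^-)\log K,\tag{4}$$
where the previous rate is $0$ for the first stage. Define
$$\psi_\lambda(\boldsymbol\beta)=\log\sum_ke^{-\lambda\ell_k(\boldsymbol\beta)},\qquad\mathcal L(\mathcal E)=\{\boldsymbol\beta\in\mathcal B^K:\mathsf E[\ell(\boldsymbol\beta);\mathcal E]\le z\}.$$
Note that $0\le\lambda\ell+\psi_\lambda\le\log K$.

**Lemma 3.** *Almost surely $Z_n/n\to z$. For each $\lambda>0$, the rate of a stage is a.s. at most*
$$\sup_{\boldsymbol\beta\in\mathcal L(\mathcal E^-)}\Big\{\lambda(1-\gamma)z+\mathsf E[\psi_\lambda;\mathcal E^-]+\mathsf E[\psi_\lambda^+;\mathcal E^+\setminus\mathcal E^-]\Big\}.$$

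*Proof.* On $\mathcal B^K$, the losses of a sample are Lipschitz with an integrable constant. The strong law on finite $\delta$-nets of $\mathcal B^K$ therefore gives $Z_n/n\to z$.

For large $n$, every live labeling has loss at most $Y=n((1-\gamma)z+C\delta)$ at some net point $\boldsymbol\beta$, where $C$ does not depend on $\delta$. By the strong law, that point satisfies $\mathsf E[\ell(\boldsymbol\beta);\mathcal E^-]\le z+2C\delta$. The number of labelings of $S$ with loss at most $Y$ at $\boldsymbol\beta$ is at most
$$\sum_{\mathbf a\in[K]^S}e^{\lambda(Y-\sum_{i\in S}\ell_{a_ii})}=\exp\Big(\lambda Y+\sum_{i\in S}\psi_{\lambda,i}(\boldsymbol\beta)\Big).$$
Bound $\psi_\lambda$ by $\psi_\lambda^+$ outside $\mathcal E^-$, sum over the net, and apply the strong law. Finally, let $\delta\to0$, using continuity and compactness. ∎

Both $\ell$ and $\psi_\lambda$ are invariant under relabeling of the clusters. We therefore always permute $\boldsymbol\beta$, and also $\bar{\boldsymbol\beta}$, to be closest to $\boldsymbol\beta^*$. Our orders begin with the small random subsample $\mathcal H=\{U\le\sigma^p\sqrt L\}$, which localizes the coefficients.

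**Lemma 4.** *We have $z\le\mu_p\sigma^p$ and $z\sim\mu_p\sigma^p$. Moreover, let $\sigma\to0$ along a sequence, with $\mathcal E\supset\mathcal H$ and $\boldsymbol\beta\in\mathcal L(\mathcal E)$ depending on $\sigma$. Then:*

*(i) $\boldsymbol\beta\to\boldsymbol\beta^*$.*

*(ii) If $\mathsf P(\mathcal E)\to1$, then $\|\boldsymbol\beta-\boldsymbol\beta^*\|=O(\sigma)$. If also $p=2$, then $\|\boldsymbol\beta-\boldsymbol\beta^*\|=o(\sigma)$.*

*Proof.* Evaluating at $\boldsymbol\beta^*$ gives $z\le\mu_p\sigma^p$. Since $U$ is independent of the sample, $\mathsf E\ell(\boldsymbol\beta)\le\mu_p/\sqrt L\to0$. Any limit point of $\boldsymbol\beta$ thus satisfies $\min_k|\mathbf x'(\boldsymbol\beta_\zeta^*-\boldsymbol\beta_k)|=0$ a.s. By (A1) and (A3), it is a permutation of $\boldsymbol\beta^*$. This proves (i).

For (ii), let $s=\max\{\sigma,\|\boldsymbol\beta-\boldsymbol\beta^*\|\}$. From any subsequence, extract one along which $1_{\mathcal E}\to1$ a.s., $\sigma/s\to a$, and $(\boldsymbol\beta-\boldsymbol\beta^*)/s\to\mathbf u$. Then $\max\{a,\|\mathbf u\|\}=1$. Since $D>0$ a.s., the true cluster eventually attains $\ell$. Fatou's lemma gives
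$$\mathsf E|a\epsilon-\mathbf x'\mathbf u_\zeta|^p\le\liminf z/s^p\le a^p\mu_p.$$
If $a=0$, this forces $\mathbf u=\mathbf 0$, a contradiction. Hence $a>0$. For $p=2$, the left side equals $a^2\mu_2+\mathsf E(\mathbf x'\mathbf u_\zeta)^2$, so $\mathbf u=\mathbf 0$.

By symmetry of $\epsilon$, the left side is always at least $a^p\mu_p$. Taking $\boldsymbol\beta=\bar{\boldsymbol\beta}$ and $\mathcal E$ the sure event gives $z\sim\mu_p\sigma^p$. ∎

After $\mathcal H$, we take the samples by decreasing separation. Let $\mathcal E_t=\mathcal H\cup\{D>t\}$. The *chain down to $t_0$* consists of $\emptyset$, then $\mathcal H$, then the events $\mathcal E_t$ with $t=t_0(1+\eta)^j$ and $j$ decreasing to $0$. It is finite because $D$ is bounded. By (4), its first stage has rate $O(\sigma^p\sqrt L)$.

**Lemma 5.** *For $0<\eta\le1/8$ there are $A_\eta,C_\eta$ with the following property. Let $\sigma\le1/A_\eta$, $t\ge A_\eta\sigma$, $\lambda>0$, and*
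$$V(t,\lambda)=K\,\mathsf E[e^{-(1-4\eta)\lambda D^p};D>t]+C_\eta\big(\sigma^p\sqrt L+\sigma^3/t^2\big).$$

*(i) For $\boldsymbol\beta\in\mathcal L(\mathcal E_t)$, we have $\mathsf E[\lambda\ell+\psi_\lambda;\mathcal E_t]\le V(t,\lambda)$.*

*(ii) The stage $(\mathcal E_{(1+\eta)t},\mathcal E_t)$ has rate at most*
$$\lambda\sigma^p\big\{\mu_p\big(F((1+\eta)t)-\gamma\big)+C_\eta\sigma\big\}+V(t,\lambda).$$

*Proof.* Let $\boldsymbol\beta\in\mathcal L(\mathcal E_{(1+\eta)t})$, a set that contains $\mathcal L(\mathcal E_t)$. If $A_\eta$ is large, then $R\|\boldsymbol\beta-\boldsymbol\beta^*\|\le\eta t$. Otherwise there would be counterexamples with $\sigma\to0$ and $t/\sigma\to\infty$. A subsequence with $t$ bounded away from zero contradicts Lemma 4(i), and one with $t\to0$ contradicts Lemma 4(ii).

Let $\mathcal G=\{\sigma|\epsilon|\le\eta D\}$. On $\mathcal G\cap\{D>t\}$, we have $|r_\zeta|\le2\eta D$ and $|r_k|\ge(1-2\eta)D$ for $k\ne\zeta$. For both values of $p$, this gives $\ell_k-\ell_\zeta\ge(1-4\eta)D^p$, and hence
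$$\psi_\lambda\le-\lambda\ell_\zeta+Ke^{-(1-4\eta)\lambda D^p}.\tag{5}$$
Conditioning on $\epsilon$ and using (A3), we obtain
$$\mathsf E[|\epsilon|^p;\mathcal G^c]\le\frac{C_0\mu_{p+1}\sigma}{\eta},\qquad\mathsf P(\mathcal G^c,D>t)\le\frac{C_0\mu_3\sigma^3}{\eta^3t^2}.$$
Part (i) follows from (5), with $\lambda\ell+\psi_\lambda\le\log K$ on the rest of $\mathcal E_t$.

For (ii), insert the same bounds in Lemma 3, keeping the term $-\lambda\ell_\zeta$ only on $\mathcal G\cap\{D>(1+\eta)t\}$. This event is symmetric in $\epsilon$, so convexity gives
$$\mathsf E[\ell_\zeta;\mathcal G,D>(1+\eta)t]\ge\sigma^p\big\{\mu_p(1-F((1+\eta)t))-\mathsf E[|\epsilon|^p;\mathcal G^c]\big\}.$$
Together with $z\le\mu_p\sigma^p$, this proves (ii). ∎

## III. Main Results

### A. Arbitrary noise level

We first show that certifying even a small fraction of the optimal value takes exponentially many leaves.

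**Theorem 1.** *Let $\sigma>0$ and $\gamma<1$. Then $z>0$. Choose $b>0$ with $\mathsf E[|y|^p;|y|>b]\le(1-\gamma)z/2$. If $M\ge4b$, the relaxation (2) satisfies*
$$\underline\chi\ge\frac{(1-\gamma)z}{16b^p}>0.$$

*Proof.* Since the noise is atomless, $\ell(\bar{\boldsymbol\beta})>0$ a.s., so $z>0$.

Apply (3) with $\boldsymbol\beta=\mathbf 0$, uniform $\boldsymbol\rho_i$, and $\lambda=1/(8b^p)$. We always have $\phi_i\le|y_i|^p$. If $|y_i|\le b$, then $\phi_i=0$ unless some $c_k>3/4$. In that case Pinsker's inequality gives $\mathrm{KL}\ge1/8\ge\lambda\phi_i$. Thus the $i$th infimum in (3) is at least $-\lambda|y_i|^p1\{|y_i|>b\}$. The strong law completes the proof. ∎

### B. Small noise with absolute loss

The next theorem gives the leading term of the exponent for $p=1$. Its proof also covers $p=2$ with a positive gap, to within a factor of two.

**Theorem 2.** *Suppose that $p=1$, or that $p=2$ and $\gamma>0$. Let*
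$$W_p=\sup_{t>0}\frac{F(t)-\gamma}{t^p}\in(0,\infty).$$
*For every separable relaxation,*
$$(1-o(1))\,\mu_pW_p\,\sigma^p\log\frac1\sigma\ \le\ \underline\chi\ \le\ \overline\chi\ \le\ (p+o(1))\,\mu_pW_p\,\sigma^p\log\frac1\sigma.$$

*Proof.* The constant $W_p$ is positive because $D$ is bounded, and finite by (A3).

*Lower bound.* Fix $t,A>0$ and $\eta\in(0,1)$. Call a sample active if $D\le t$ and $|\epsilon|\le A$. In (3), take $\boldsymbol\beta=\boldsymbol\beta^*$ and $\lambda=(1-\eta)L/t^p$. With $\rho=\sigma L^2$, set
$$\boldsymbol\rho=(1-\rho)\mathbf e_\zeta+\rho\,\mathbf e_h$$
for active samples, and $\boldsymbol\rho=\mathbf e_\zeta$ for the others. An inactive sample contributes $-\lambda\sigma^p|\epsilon|^p$.

We claim that an active sample contributes at least $0$ when $\sigma$ is small. Only points $\mathbf c=(1-\theta)\mathbf e_\zeta+\theta\mathbf e_h$ have finite relative entropy. There are three cases.

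- If $\theta\le A\sigma/\omega$, Lemma 2(i) gives $\lambda\phi=O(\sigma L)$. Since $\theta/\rho\to0$, we have $\mathrm{KL}\ge\theta\log(\theta/\rho)+\rho-\theta=(1-o(1))\sigma L^2$.
- If $A\sigma/\omega\le\theta\le\theta_0$, Lemma 2(ii) gives $\phi=0$.
- If $\theta\ge\theta_0$, Lemma 2(i) gives $\lambda\phi\le(1-\eta)\theta L+O(\sigma L)$. Here $\mathrm{KL}\ge\theta\log(1/\rho)-\log2=(1-o(1))\theta L$.

This proves the claim. The strong law and Lemma 4 now give
$$\underline\chi\ge\lambda\sigma^p\big\{F(t)\,\mathsf E[|\epsilon|^p;|\epsilon|\le A]-\gamma\mu_p-o(1)\big\}.$$
Divide by $\sigma^pL$ and let $\sigma\to0$. Then let $A\to\infty$ and $\eta\to0$, and optimize over $t$.

*Upper bound.* For $p=1$, let $t_0=\sigma\sqrt L$. For $p=2$, let $t_0>0$ be a constant with $F(2t_0)<\gamma$. Use the chain down to $t_0$, followed by the sure event.

In Lemma 5(ii), take $\lambda=pL/((1-4\eta)t^p)$. The first term of $V$ is then at most $K\sigma^p$. Uniformly in $t\ge t_0$, the rate is at most
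$$\frac{p\mu_p\sigma^pL}{1-4\eta}\cdot\frac{F((1+\eta)t)-\gamma}{t^p}+O(\sigma^p\sqrt L).\tag{6}$$
The second fraction is at most $(1+\eta)^pW_p$.

For $p=1$, by (4), the last stage adds at most $F(t_0)\log K=O(\sigma\sqrt L)$. For $p=2$, (6) is negative at $t=t_0$ when $\sigma$ is small, so for large $n$ no live node reaches the last stage. Letting $\eta\to0$ completes the proof. ∎

### C. Small noise with squared loss

For $p=2$ and $\gamma=0$, the cost comes from samples within $O(\sigma)$ of a crossing. Define
$$\ell^\circ(u)=\min\{\epsilon^2,(\epsilon-u)^2\},\qquad\Psi_\nu(u)=\log\big(e^{-\nu\epsilon^2}+e^{-\nu(\epsilon-u)^2}\big),$$
$$\Gamma=\sup_{\nu>0}\int_0^\infty\mathsf E\big[\nu\ell^\circ(u)+\min\{0,\Psi_\nu(u)\}\big]\,du.$$
The expression in brackets is positive almost everywhere. The constant $\Gamma$ depends only on the law of $\epsilon$.

**Theorem 3.** *Let $p=2$ and $\gamma=0$. Every separable relaxation satisfies $\overline\chi=O(\sigma)$. If (A4) holds, then $0<\Gamma<\infty$ and*
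$$\underline\chi\sim\overline\chi\sim\kappa\Gamma\sigma.$$

*Proof. Step 1: samples far from a crossing.* Take $\eta=1/8$, a constant $A\ge\max\{A_\eta,3\}$, and the chain down to $A\sigma$. Below, $C$ does not depend on $A$. For $t=\tau\sigma$ with $\tau\ge A$, choose $\lambda=4t^{-2}\log\tau$. By (A3),
$$\mathsf E[e^{-\lambda D^2/2};D>t]\le\sum_{j\ge1}C_0(j+1)t\,\tau^{-2j^2}\le C\sigma/\tau.$$
Hence $V(t,\lambda)\le C\sigma/\tau+o(\sigma)$. By Lemma 5(ii), every stage of this chain has rate at most
$$C\sigma\frac{\log A}{A}+o(\sigma).\tag{7}$$
Appending the sure event and using (4) proves $\overline\chi=O(\sigma)$.

*Step 2: the limit near a crossing.* Assume (A4), and let $\boldsymbol\beta=\boldsymbol\beta^*+o(\sigma)$. The event $\{D\le A\sigma\}$ has probability $(\kappa A+o(1))\sigma$. Conditionally on it, $D/\sigma$ converges in law to a uniform variable $u$ on $[0,A]$, independent of $\epsilon$. By symmetry of the noise,
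$$(\ell_\zeta,\ell_h)/\sigma^2\ \Rightarrow\ (\epsilon^2,(\epsilon-u)^2),$$
and all other $\ell_k/\sigma^2$ tend to infinity in probability. This holds jointly at $\boldsymbol\beta$ and $\boldsymbol\beta^*$, with the same limit.

Each integrand used below is bounded by a multiple of $1+\epsilon^2$. Its discontinuities lie in the null sets $\{|\epsilon|=A\}$ and $\{\Psi_\nu=0\}$. Therefore $\sigma^{-1}\mathsf E[\,\cdot\,;D\le A\sigma]$ converges to $\kappa\int_0^A\mathsf E[\,\cdot\,]\,du$ of the limiting integrand.

*Step 3: lower bound.* In (3), take $\lambda=\nu/\sigma^2$ and $\boldsymbol\beta=\bar{\boldsymbol\beta}$. By Lemma 4, $\bar{\boldsymbol\beta}=\boldsymbol\beta^*+o(\sigma)$. Call a sample active if $D\le A\sigma$ and $|\epsilon|\le A$. For an inactive sample, let $\boldsymbol\rho$ be the point mass on its best cluster. It contributes $-\lambda\ell$.

For an active sample, let $\boldsymbol\rho$ be supported on $\{\zeta,h\}$, with weights proportional to $e^{-\lambda\ell_\zeta}$ and $e^{-\lambda\ell_h}$. Both residuals have size at most $3A\sigma$. By Lemma 2(ii), $\phi(\theta)=0$ unless $\min\{\theta,1-\theta\}<3A\sigma/\omega$. In that remaining range, Lemma 2(i) gives
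$$\mathrm{KL}-\lambda\phi\ge\log(e^{-\lambda\ell_\zeta}+e^{-\lambda\ell_h})+\theta\log\theta+(1-\theta)\log(1-\theta),$$
and the last two terms are $o(1)$. Since $z=\mathsf E\ell(\bar{\boldsymbol\beta})$,
$$\underline\chi\ge\mathsf E\big[\lambda\ell+\min\{0,\log(e^{-\lambda\ell_\zeta}+e^{-\lambda\ell_h})\}-o(1);\ \text{active}\big].$$
Apply Step 2, let $A\to\infty$ by monotone convergence, and optimize over $\nu$. This gives $\liminf\underline\chi/\sigma\ge\kappa\Gamma$. Step 1 then shows that $\Gamma<\infty$.

*Step 4: upper bound.* Let $\nu_0=4A^{-2}\log A$, $\nu_j=\nu_0(1+A^{-2})^j$ and $\lambda_j=\nu_j/\sigma^2$. Extend the chain down to $A\sigma$ by the increasing events
$$\mathcal E^j=\mathcal E_{A\sigma}\cup\{\psi_{\lambda_j}(\boldsymbol\beta^*)\le0\},\qquad j=0,\dots,J,$$
and then by the sure event. Since $z\le\mathsf E\ell(\boldsymbol\beta)$, Lemma 3 bounds the rate of each new stage by
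$$\sup_{\boldsymbol\beta\in\mathcal L(\mathcal E_{A\sigma})}\mathsf E\big[\lambda\ell+\psi_\lambda1_{\mathcal E^-}+\psi_\lambda^+1_{\mathcal E^+\setminus\mathcal E^-}\big].$$
For $\lambda\ge\lambda_0$, Lemma 5(i) and Step 1 bound the contribution of $\mathcal E_{A\sigma}$ by $V(A\sigma,\lambda_0)\le C\sigma/A+o(\sigma)$.

By Lemma 4, maximizers satisfy $\boldsymbol\beta=\boldsymbol\beta^*+o(\sigma)$, so Step 2 applies to the rest of the expectation. After division by $\sigma$, its limit is bounded as follows.

- For $(\mathcal E_{A\sigma},\mathcal E^0)$, take $\lambda=\lambda_0$. The limiting integrand is $\nu_0\ell^\circ$, which contributes at most $\kappa A\nu_0\mu_2=O(A^{-1}\log A)$.
- For $(\mathcal E^j,\mathcal E^{j+1})$, take $\lambda=\lambda_j$. The limiting integrand is
$$\nu_j\ell^\circ+\min\{0,\Psi_{\nu_j}\}+\Psi_{\nu_j}1\{\Psi_{\nu_{j+1}}\le0<\Psi_{\nu_j}\}.$$
By the power mean inequality, $\Psi_{\nu_{j+1}}\le0$ implies $\Psi_{\nu_j}\le A^{-2}$. The contribution is thus at most $\kappa(\Gamma+1/A)$.
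- For the last stage, take $\lambda=\lambda_J$. The limiting integrand is $\log(1+e^{-\nu_J|\epsilon^2-(\epsilon-u)^2|})$. By dominated convergence, it contributes at most $1/A$ if $J=J(A)$ is large.

Together with (7), this gives $\limsup\overline\chi/\sigma\le\kappa\Gamma+CA^{-1}\log A$. Let $A\to\infty$. ∎

Comparing Theorems 2 and 3 gives the following.

**Corollary 1.** *Let $\gamma=0$ and let $\sigma$ be sufficiently small. Almost surely, every certificate for the absolute loss is exponentially larger, as $n\to\infty$, than the best fixed-order tree for the squared loss on the same data.*

**Remark 1.**

(i) Remark 1(ii) of [1] favors the linear MIP for speed. That preference is natural for a single node. Corollary 1 shows that the optimal number of nodes goes the other way, by more than any polynomial factor.

(ii) Our branching orders use $\boldsymbol\beta^*$ and the true labels. They show that the lower bounds are sharp, but we do not claim that a given solver finds them.

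(iii) Each lower bound evaluates the relaxation at a single $\boldsymbol\beta$. It therefore also holds for trees that split the range of $\boldsymbol\beta$, as long as the $\phi_i$ are not rebuilt on the smaller ranges.

### D. Cuts that couple several samples

Let $p=2$ and $\gamma=0$. For $S\subset[n]$, let $X_S$ be the set of points $(\boldsymbol\beta,(\mathbf c_i,s_i)_{i\in S})$ such that $\boldsymbol\beta\in\mathcal B^K$ and, for each $i\in S$, some $k$ has $\mathbf c_i=\mathbf e_k$ and $s_i\ge\ell_{ki}(\boldsymbol\beta)$. Define
$$f_m(\mathbf c)=\inf_{\boldsymbol\beta,\mathbf s}\Big\{\sum_is_i:\ (\boldsymbol\beta,(\mathbf c_i,s_i)_{i\in S})\in\operatorname{conv}X_S\ \text{ whenever }|S|\le m\Big\}.$$
This relaxation includes every valid inequality in the coefficients and the variables of at most $m$ samples. Let $N_n^{(m)}$ be the smallest size of a certificate for $f_m$.

**Theorem 4.** *Suppose $\epsilon$ has a continuous, everywhere positive density. For all sufficiently small $\sigma>0$ and every fixed $m$,*
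$$\liminf_n\tfrac1n\log N_n^{(m)}>0\quad\text{a.s.}$$

*Proof.* By Lemma 4, for small $\sigma$ the tuple $\bar{\boldsymbol\beta}$ has distinct components and lies within $\omega$ of $\boldsymbol\beta^*$. At $\bar{\boldsymbol\beta}$, denote the two smallest absolute residuals of a sample by $w$ and $w+g$. Then $g>0$ a.s.

Let $b=2Rd_q$. Choose $a>0$ such that, with positive probability, the two largest fitted values differ by at least $4a$. Put $g_0=\min\{a,\omega/(4m)\}$. On that event, suppose $y$ is at distance $\delta\le g_0/2$ from their midpoint. Then $a\le w\le b$ and $g\le2\delta$. The conditional density of $y$ is bounded below there, so
$$\mathsf E[1/g;\ a\le w\le b,\ g\le g_0]=\infty.$$
Call a sample active if $a\le w\le b$ and $\sqrt{2v}\le g\le g_0$, where $v>0$ is so small that
$$\tfrac a2\,\mathsf E[1/g;\text{active}]\ge16R^2m+1.\tag{8}$$

For an active sample, let $\boldsymbol\rho_i$ put mass $\rho_i=v/g_i^2\le1/2$ on the second-best cluster and the rest on the best. For the other samples take $\rho_i=0$. Lemma 1 gives a point $\mathbf c$ with
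$$f_m(\mathbf c)\ge Z_n,\qquad\sum_i\mathrm{KL}(\mathbf c_i\|\boldsymbol\rho_i)\le\log N_n^{(m)}.$$
Let $\theta_i$ be the mass of $\mathbf c_i$ on the second-best cluster, and let $\hat\theta_i=\min\{\theta_i,\rho_i\}$.

We now construct a feasible point for $f_m(\mathbf c)$. Draw independent uniform variables $\xi_i$ on $[0,1]$. Assign sample $i$ to its second-best cluster if $\xi_i<\theta_i$, and to its best cluster otherwise. For $|S|\le m$, use the random coefficients
$$\boldsymbol\beta^S=\bar{\boldsymbol\beta}+\sum_{i\in S\text{ active}}\big(1\{\xi_i<\hat\theta_i\}-\hat\theta_i\big)\mathbf u_i.$$
Here $\mathbf u_i$ changes only the second-best cluster of sample $i$, by a multiple of $\mathbf x_i$. It moves that cluster's fitted value toward $y_i$ by $2g_i/(1-\hat\theta_i)$. Thus $\|\mathbf u_i\|\le4g_i$, and $\boldsymbol\beta^S$ is feasible with mean $\bar{\boldsymbol\beta}$.

Fix $i\in S$. The terms from the other samples are centered and independent of $\xi_i$. They add at most $16R^2mv$ to its expected squared residual. Without them, its absolute residual is $w_i-g_i$ with probability $\hat\theta_i$, at most $w_i+3g_i$ with probability $\theta_i-\hat\theta_i$, and $w_i$ otherwise.

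For an active sample, $(w-g)^2\le w^2-ag$ and $(w+3g)^2\le w^2+15bg$. Hence the expected loss of sample $i$ is at most
$$s_i=w_i^2+16R^2mv-ag_i\rho_i+15bg_i|\theta_i-\rho_i|.$$
This value does not depend on $S$, so $Z_n\le f_m(\mathbf c)\le\sum_is_i$.

The Hellinger bound $\mathrm{KL}\ge(\sqrt\theta-\sqrt\rho)^2$ implies $|\theta-\rho|\le\eta\rho+(1+1/\eta)\mathrm{KL}$ for every $\eta>0$. Taking $\eta=a/(30b)$ gives, for a constant $C$,
$$Z_n\le\sum_iw_i^2+16R^2mvn-\frac{av}2\sum_{i\text{ active}}\frac1{g_i}+C\log N_n^{(m)}.$$
Both $Z_n/n$ and $\sum_iw_i^2/n$ tend to $z$. By (8), $\liminf_n n^{-1}\log N_n^{(m)}\ge v/C>0$. ∎

## IV. Numerical Examples

We evaluate the constants, with $\gamma=0$, for the two models simulated in [1]. In both, $\mathbf x=(x_1,1)$ with $x_1$ uniform on $[0,1]$. With $q=2$, $d_q=3$ and $M=10$, all of (A1)–(A4) hold. The function $F$ is concave, so $W_1=\kappa$.

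| Noise $\epsilon$ | Separation $D$ | $\kappa$ | Exponent for $p=1$ | Exponent for $p=2$ |
|---|---|---|---|---|
| $N(0,1)$ | $\lvert0.1-0.93x_1\rvert$ | $2/0.93$ | $1.72\,\sigma\log(1/\sigma)$ | $2.15\,\Gamma\sigma$ |
| Uniform on $[-1,1]$ | $\lvert1.25-1.61x_1\rvert$ | $2/1.61$ | $0.62\,\sigma\log(1/\sigma)$ | $1.24\,\Gamma\sigma$ |

In each row, $\Gamma$ is the constant for that noise law. At $\sigma=0.01$, the value used in [1], the leading terms for $p=1$ correspond to doubling the tree about every 9 and 24 samples, respectively. These figures omit lower-order terms and are not solver measurements.

## V. Conclusions

We showed that any positive noise level changes the size of an optimality certificate for the MIP of [1] from one leaf to exponentially many. For small noise, we found the leading term of the exponent for the absolute loss, and for the squared loss with crossing hyperplanes. No per-sample reformulation and no rule for branching on the labels improves it.

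A factor of two remains between our bounds for the squared loss with a positive gap. We also do not know whether Theorem 4 holds for the absolute loss. The bounds do not cover methods that tighten the relaxation on small coefficient boxes [7], combine many samples in one bound [8], or discard labelings by optimality conditions [6].

## References

[1] T. Wang and I. Ch. Paschalidis, "Convergence of parameter estimates for regularized mixed linear regression models," *IEEE Conference on Decision and Control*, 2019. arXiv:1903.09235.

[2] D. Bertsimas and R. Shioda, "Classification and regression via integer optimization," *Operations Research*, vol. 55, 2007.

[3] R. A. Carbonneau, G. Caporossi, and P. Hansen, "Globally optimal clusterwise regression by mixed logical-quadratic programming," *European Journal of Operational Research*, vol. 212, 2011.

[4] Y. W. Park, Y. Jiang, D. Klabjan, and L. Williams, "Algorithms for generalized clusterwise linear regression," *INFORMS Journal on Computing*, vol. 29, 2017.

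[5] X. Yi, C. Caramanis, and S. Sanghavi, "Alternating minimization for mixed linear regression," *International Conference on Machine Learning*, 2014.

[6] F. Lauer, "On the complexity of switching linear regression," *Automatica*, vol. 74, 2016.

[7] F. Lauer, "Global optimization for low-dimensional switching linear regression and bounded-error estimation," *Automatica*, vol. 89, 2018.

[8] R. A. Carbonneau, G. Caporossi, and P. Hansen, "Extensions to the repetitive branch and bound algorithm for globally optimal clusterwise regression," *Computers & Operations Research*, vol. 39, 2012.

[9] V. Chvátal, "Hard knapsack problems," *Operations Research*, vol. 28, 1980.

[10] D. Dadush and S. Tiwari, "On the complexity of branching proofs," *Computational Complexity Conference*, 2020.

[11] S. S. Dey, Y. Dubey, and M. Molinaro, "Lower bounds on the size of general branch-and-bound trees," *Mathematical Programming*, vol. 198, 2023.

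[12] S. S. Dey and P. Shah, "Lower bound on size of branch-and-bound trees for solving lot-sizing problem," *Operations Research Letters*, vol. 50, 2022.

[13] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *The Annals of Probability*, vol. 12, 1984.

[14] P. Le Bodic and G. Nemhauser, "An abstract model for branching and its application to mixed integer programming," *Mathematical Programming*, vol. 166, 2017.

[15] S. Ceria and J. Soares, "Convex programming for disjunctive convex optimization," *Mathematical Programming*, vol. 86, 1999.
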